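\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\qed}{\hfill\rule{2mm}{3mm}\vspace{4mm}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\step}[2]{\medskip\noindent(#1) {\em #2.}}
\numberwithin{equation}{section}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}\def\ZZ{\mathbb Z}
\def\cE{\mathcal E}\def\cL{\mathcal L}\def\cA{\mathcal A}
\def\ep{\varepsilon}\def\la{\lambda}\def\si{\sigma}\def\ii{\mathrm i}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}

\title{A Phase Transition for Nonlinear Filtering\\ in Environmental Pollution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chemical is released in unit amounts, at Poisson times of rate $\la$, from one point of an infinite channel with dispersion coefficient $a$, no flow and no dilution. A station at distance $d>0$ records the concentration continuously in white noise of strength $\si$. We prove that the optimal filter for the total amount released has a phase transition. If $32\pi a\si^2>1$, its mean square error at time $T$ is of order $\log T$. If $\la d^2/a$ is below an absolute constant, this threshold is exact: the error stays bounded whenever $32\pi a\si^2\le1$, equality included. For arbitrary $\la$ and $d$, the error stays bounded when $a\si^2$ is below another absolute constant. The error of the best linear filter is asymptotic to $(4a\si^2/\pi)\log T$ at every noise level.
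\end{abstract}

\section{Introduction}

This paper asks whether a single station can keep account, for all time, of the pollutant that has entered a waterway. A chemical is discharged in unit amounts at a location $\beta$, at the jump times of a Poisson process $N$ of intensity $\la>0$. We take the model of Kallianpur and Xiong \cite{KX} on the whole line, with neither flow nor dilution. The concentration then solves
\begin{equation}\label{signal}
dU(t,x)=a\,\partial_x^2U(t,x)\,dt+\delta_\beta(x)\,dN_t,\qquad U(0,\cdot)=0,\quad x\in\RR .
\end{equation}
A station at $x_0$, with $d=|x_0-\beta|>0$, records
\begin{equation}\label{obs}
Y_t=\int_0^tU(s,x_0)\,ds+\si W_t ,
\end{equation}
where $\si>0$ and $W$ is a Brownian motion independent of $N$. Explicitly,
\[
U(t,x_0)=\int_0^tg(t-s)\,dN_s,\qquad g(t)=(4\pi at)^{-1/2}e^{-d^2/(4at)} .
\]
The total amount of chemical at time $T$ is $\langle U_T,1\rangle=N_T$. With $\mathcal F^Y_T=\si\{Y_t;\,t\le T\}$, the optimal filter estimates it with error
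\[
R(T)=\EE\big(N_T-\EE\{N_T|\mathcal F^Y_T\}\big)^2 .
\]

The long time behavior of $R$ depends on two dimensionless numbers,
\begin{equation}\label{ck}
c=\frac1{4\pi a\si^2},\qquad \kappa=\frac{\la d^2}{a}.
\end{equation}
Our main result, Theorem \ref{main}, provides absolute constants $\kappa_0>0$ and $c_0<\infty$ such that
\[
\begin{array}{ll}
R(T)\asymp\log T&\text{if } c<8,\\[2pt]
\sup_TR(T)<\infty&\text{if } c\ge8\text{ and }\kappa\le\kappa_0,\ \text{ or if } c\ge c_0 .
\end{array}
\]
Thus, for a sparse source or a nearby station, the critical noise level is exactly $(32\pi a)^{-1/2}$. In general it lies within an absolute factor of this value, however frequent the releases and however distant the station. No linear filter has bounded error at any noise level (Theorem \ref{linear}).

The question grew out of the work of Liang, Xiong and Zhao \cite{LXZ}. They consider a bounded river with flow and dilution, sampled at discrete times through a bounded sensor. They estimate $(\beta,\la)$ by moments and compare the resulting filter with the optimal one over an infinite time interval. Here we study the accuracy of the optimal filter itself, in a regime where the chemical accumulates. The general long time theory of filters, for which see van Handel \cite{vH09,vH12} and Tong and van Handel \cite{TvH}, treats ergodic signals and does not apply to $N_T$. Rebeschini and van Handel \cite{RvH} found a phase transition in filter stability for a model with infinitely many observation channels, without locating the critical noise.

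The closest result known to us is due to Garban and Sep\'ulveda \cite{GS}. They reconstruct a planar Gaussian free field from its fractional part, with bounded error at low temperature and logarithmic error at high temperature; the critical temperature is not identified. Transitions in the learning of a conserved charge are studied in physics by Barratt et al.\ \cite{BAPGV}. Our conditional law resembles the discrete Gaussian chain with $1/r^2$ interaction, placed in a random field determined by the data. For that chain see Fr\"ohlich and Zegarlinski \cite{FZ} and Garban \cite{G}, and for independent random fields see Chalhoub et al.\ \cite{CDFL}. Schmid \cite{Sch} predicted, for a related model without disorder, a critical point that does not depend on short range details. To our knowledge neither the transition in \eqref{signal}--\eqref{obs} nor its location was known.

The number $8$ has a simple explanation. Over a time $L$, one additional release changes the observation by a signal of energy $\si^{-2}\int_0^Lg^2\approx c\log L$. The noise imitates half of this signal with probability about $L^{-c/8}$, and there are about $L$ moments at which it may do so. For $c<8$ we make this precise by the truncated second moment method of Gaussian multiplicative chaos, as in Berestycki \cite{Ber}. The detection of a single randomly started $t^{-1/2}$ signal goes back to Davis and Monroe \cite{DM}.

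For $c\ge8$ we compare two conditionally independent copies of the signal, as in \cite{GS}, and group their discrepancies into clusters in the manner of Fr\"ohlich and Spencer \cite{FS81,FS82}. Two further steps are needed to reach the exact constant. First, many small timing errors could act together and weaken the signal of a missed release. We prevent this by rounding block averages of the count against local estimates of their fractional parts. Second, at $c=8$ the probability above only just balances the number of moments. However, a missed release forces the noises of the two copies, viewed scale by scale, to stay in a narrow tube, and this is very unlikely. A similar effect governs the consistent minimal displacement of a branching random walk; see Fang and Zeitouni \cite{FaZ}.

Section 2 estimates the parameters and analyzes linear filters. Section 3 contains the multiscale argument. Section 4 proves the main result and treats the filter with estimated parameters. Section 5 records what remains open.

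\section{Statistical estimation}

For $L>0$, the process $\sqrt{a/L}\,Y_{Lt}$ is the observation of $N_{Lt}$ in the model where $(a,\la,d,\si)$ is replaced by $(1,\la L,d/\sqrt{aL},\sqrt a\,\si)$. The numbers \eqref{ck} are unchanged. We therefore take $a=1$ from now on.

Suppose first that $\la$ and $\beta$ are unknown. The law of $Y$ depends on $\beta$ only through $d$, so we estimate $\theta=(\la,d)$. Write $g=g_d$ and put
\[
\tilde Y_i=4\int_0^ig_1'(i-t)\,dY_t,\qquad m_r=\frac1n\sum_{i=1}^n\tilde Y_i^r,\quad r=1,2,
\]
\[
\hat\theta_n=\Big(m_1,\ \Big(\frac{m_1}{\pi(m_2-m_1^2)-12\si^2}\Big)^{1/2}-1\Big).
\]
If this does not define a point of $(0,\infty)^2$, set $\hat\theta_n=(1,1)$.

\begin{theorem}\label{moments}
For every $\theta\in(0,\infty)^2$, the sequence $\sqrt n(\hat\theta_n-\theta)$ is tight.
\end{theorem}
\pf Let $\cL w(p)=\int e^{-pt}w(t)\,dt$. Since $\cL g_d(p)=e^{-d\sqrt p}/(2\sqrt p)$, the function $\mu=4g_1'*g_d$ has transform $e^{-(1+d)\sqrt p}$. Hence $\mu(t)=(1+d)(4\pi t^3)^{-1/2}e^{-(1+d)^2/(4t)}$ and
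\[
\tilde Y_i=\int_0^i\mu(i-t)\,dN_t+4\si\int_0^ig_1'(i-t)\,dW_t .
\]
Both kernels are $O((1+t)^{-3/2})$. Direct integration gives $\int\mu=1$, $\int\mu^2=1/(\pi(1+d)^2)$ and $\int(4g_1')^2=12/\pi$. Therefore
\[
\EE m_1=\la+O(n^{-1/2}),\qquad
\EE m_2=\la^2+\frac{\la}{\pi(1+d)^2}+\frac{12\si^2}\pi+O(n^{-1/2}).
\]
Resampling the increments of $(N,W)$ on $(j-1,j]$ changes $\tilde Y_i$, $i\ge j$, by $O((1+i-j)^{-3/2})$ in $L^4$. It thus changes $nm_r$ by $O(1)$ in $L^2$, and the Efron--Stein inequality gives $\Var m_r=O(1/n)$. The map defining $\hat\theta_n$ is smooth near the limiting moments and sends them to $\theta$.
\qed

Until Corollary \ref{plug} the parameters are known. Choosing $L=d^2/a$ above, we assume in the proofs that
\[
a=d=1,\qquad \la=\kappa,\qquad 4\si^2=1/(\pi c).
\]
We next estimate linear statistics of the release times. Let $\rho$ be the density of a sum of independent uniform variables on the intervals $[0,n^{-3/2}/\zeta(3/2)]$, $n\ge1$. It is supported in $[0,1]$. For $\operatorname{Re}p\ge0$, the Laplace transform of the uniform law on $[0,t]$ has modulus at most $\min\{1,2/(t|p|)\}$. Hence, for an absolute constant $C$,
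\[
|\cL\rho(p)|\le\min\{1,\,2\exp(-|p|^{2/3}/C)\}.
\]
So $e^{\sqrt p}\cL\rho(p)$ is bounded on the right half-plane. Using $e^x\le1+xe^x$, we also find an absolute constant $A$ with
\begin{equation}\label{rho}
|\cL\rho(\ii\omega)|^2e^{\sqrt{2|\omega|}}\le1+A|\omega|^{1/2},\qquad\omega\in\RR .
\end{equation}
For a Lipschitz function $w$ of compact support, define
\[
[w]_\alpha^2=\frac1{2\pi}\int|\omega|^{2\alpha}|\cL w(\ii\omega)|^2d\omega,\qquad
\cE(w)=\frac1{\pi c}\big([w]_{1/2}^2+A[w]_{3/4}^2\big).
\]
By H\"older's inequality, $[w]_\alpha\le\|w\|_2^{1-\alpha}\|w'\|_2^\alpha$ for $0<\alpha<1$. Let $\xi_T$ be the point measure of the ages $T-s$ of the releases $s\le T$.

\begin{lemma}\label{stat}
To each Lipschitz $w$ on $\RR$ with compact support in $[0,\infty)$ corresponds $f_w\in L^2(0,\infty)$, linear in $w$, such that $\si^2\|f_w\|_2^2\le\cE(w)$ and
\[
\int_0^Tf_w(T-t)\,dY_t=\langle\xi_T,\rho*w\rangle+\si\int_0^Tf_w(T-t)\,dW_t .
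\]
\end{lemma}
\pf Both $\cL w$ and $p\cL w$ belong to the Hardy space $H^2$ of the right half-plane. Hence so does $2\sqrt p\,e^{\sqrt p}\cL\rho(p)\cL w(p)$. By the Paley--Wiener theorem it is the transform of some $f_w\in L^2(0,\infty)$. Then $g*f_w=\rho*w$, which gives the identity. The norm bound follows from Plancherel's formula and \eqref{rho}.
\qed

Let $R_{\rm lin}(T)$ be the least mean square error among estimators of $N_T$ of the form $x+\int_0^Tf(T-t)\,dY_t$, with $x\in\RR$ and $f\in L^2$.

\begin{theorem}\label{linear}
For all $c,\kappa>0$, we have $R_{\rm lin}(T)\sim(\pi^2c)^{-1}\log T$ as $T\to\infty$.
\end{theorem}
\pf Apply Lemma \ref{stat} to the function $w$ with $w'=1_{[0,1]}-T^{-1}1_{[T,2T]}$. Then $0\le\rho*w\le1$, and $\rho*w=1$ on $[2,T]$. Moreover
\[
|\cL(w')(\ii\omega)|\le\min\{2T|\omega|,\ 1+2/(T|\omega|),\ 4/|\omega|\}.
\]
Thus $[w]_{1/2}^2\le\pi^{-1}\log T+O(1)$ and $[w]^2_{3/4}=O(1)$, which proves the upper bound.

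Conversely, an estimator with kernel $f$ has error at least $E_f=\la\int_0^T(1-g*f)^2+\si^2\int_0^Tf^2$. Since $\int_0^\infty g(u)(1+r+u)^{-1}du\le\frac12\sqrt{\pi/(1+r)}$,
\[
\log(1+T)\le\int_0^T\frac{|1-g*f(r)|}{1+r}\,dr+\frac{\sqrt\pi}2\int_0^T\frac{|f(r)|}{\sqrt{1+r}}\,dr .
\]
The Cauchy--Schwarz inequality yields $\log^2(1+T)\le E_f\,(\la^{-1}+\pi^2c\log(1+T))$.
\qed

\section{Multiscale analysis}

In this section $c\ge8$, and $C$ denotes absolute constants that may change from line to line. We study a stationary sequence which, by Lemma \ref{stat}, the station can produce from its record by adding noise.

Let $\xi$ be a Poisson point measure on $\RR$ of intensity $\la$. For $i\in\ZZ$, put
\[
b(x)=(1-|x|)_+,\quad u_i(x)=\min\{1,(i-x)_+\},\quad H_i=\langle\xi,\rho*u_i-1_{(-\infty,0]}\rangle .
\]
This is a smoothed count: $\xi((0,i-1])\le H_i\le\xi((0,i+1])$ for $i\ge1$. Its increments are $H_{i+1}-H_i=\langle\xi,\rho*b(\cdot-i)\rangle$, and $H_i$ modulo $1$ depends only on the points in $(i-1,i+1)$. Let $(G_i)$ be a centered Gaussian sequence, independent of $\xi$, such that $G(w)=\sum_iw(i)G_i$ has variance $\cE(w)$ for every $w$ in the linear span of the functions $b(\cdot-i)$. The data are
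\begin{equation}\label{ideal}
X_i=H_{i+1}-H_i+G_i .
\end{equation}

A {\em pair on an interval $J$} is any coupling of two copies $(\xi,G)$ and $(\xi',G')$ such that $X_i=X_i'$ for all $i\in J$. For a pair we write $\phi_i=H_i-H_i'$. An interval used as a subscript denotes the average over its integer points. Suppose that the intervals $I,I'\subset J$ contain at least $L$ integers each and lie in an interval of length $16L$. Then $w=u_{I'}-u_I$ has $\|w\|_2^2\le CL$ and $\|w'\|_2^2\le C/L$, so
\begin{equation}\label{apriori}
\phi_{I'}-\phi_I=G'(w)-G(w),\qquad \cE(w)\le C/c .
\end{equation}

For integers $x$ and $L\ge1$, call a pair {\em flat at $(x,L)$} if $\phi_{(x-L,x]}$ and $\phi_{(x,x+L]}$ are within $1/10$ of the same integer. Define
\[
z(L)=\sup\big\{\PP(\text{the pair is not flat at }(x,L))\,;\ \text{pairs on }[x-2L,x+2L]\big\}.
\]
Moving the origin to another integer changes $H$ by an integer, so $z(L)$ does not depend on $x$.

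The first lemma turns block averages of $\phi$ into integers, with rounding errors that cancel on average. Let $\chi=(\chi_j)$ be independent uniform variables, independent of everything else. The two copies in a pair use the same $\chi$.

\begin{lemma}\label{round}
There is an absolute constant $p_0$ with the following property. Let $\ell\ge1$ be an integer and $I_j=((j-1)\ell,j\ell]$. There are functions $\eta_j\in\ZZ$ and $\ep_j\in[-\frac12,\frac12]$ of $(\xi,G,\chi)$ such that:
\begin{itemize}
\item[(i)] For a pair on $[(j-2)\ell,(j+3)\ell]$, the number $\nu_j=\phi_{I_j}-\ep_j+\ep_j'$ is an integer, and $\nu_{j+1}-\nu_j=\eta_j-\eta_j'$.
\item[(ii)] The $\ep_j$ have a common mean $\bar\ep$, and for finitely many reals $t_j$,
\[
\PP\Big(\Big|\sum t_j(\ep_j-\bar\ep)\Big|>x\Big)\le2\exp\Big(-\frac{2x^2}{p_0\sum t_j^2}\Big).
\]
\item[(iii)] For finitely many sites $j$ and integers $m_j\ge1$,
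\[
\PP(|\eta_j|\ge m_j\text{ for all these }j)\le\prod_j\min\big\{2z(\ell),\,Ce^{-m_j^2/C}\big\}^{1/p_0}.
\]
\end{itemize}
\end{lemma}
\pf Use $\chi_j$ to sample $(\xi^j,G^j)$ from the conditional law of $(\xi,G)$ given $\{X_i;\,|i-j\ell|\le2\ell\}$, by the same rule for all $j$ up to translation. The sample and the original form a pair on this window. Let $H^j$ be the smoothed count of $\xi^j$, and let $\{x\}\in(-\frac12,\frac12]$ be the representative of $x$ modulo $1$. Put
\[
\ep_j=\{H_{I_j}-H^j_{I_j}\},\qquad
\zeta_j=(H_{I_{j+1}}-H_{I_j})-(H^j_{I_{j+1}}-H^j_{I_j})-\ep_{j+1}+\ep_j ,
\]
and $\eta_j=\zeta_j-\{\zeta_j\}$. Modulo $1$ we have $\zeta_j\equiv H^{j+1}_{I_{j+1}}-H^j_{I_{j+1}}$. The two copies in (i) therefore share $H^j$, $H^{j+1}$ and $\{\zeta_j\}$, and (i) follows by subtraction.

If the $j$th and $(j+1)$th sampled pairs are flat at $(j\ell,\ell)$ and $((j+1)\ell,\ell)$ respectively, then $|\zeta_j|\le2/5$ and $\eta_j=0$. Together with \eqref{apriori}, this gives
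\begin{equation}\label{single}
\PP(|\eta_j|\ge m)\le\min\{2z(\ell),Ce^{-m^2/C}\},\qquad m\ge1 .
\end{equation}

The variables $(\eta_j,\ep_j)$ are identically distributed. Each depends only on $\chi_j$, $\chi_{j+1}$ and the restrictions of $\xi$ and $G$ to $[(j-5)\ell,(j+5)\ell]$. We claim that finitely many nonnegative variables $F_j$ with this dependence satisfy
\begin{equation}\label{decouple}
\EE\prod F_j\le\prod\|F_j\|_{p_0}.
\end{equation}
Then (ii) follows from Hoeffding's lemma, and (iii) from \eqref{single}.

By H\"older's inequality we may restrict $j$ to one residue class modulo $30$. Let $w_j$ be supported in $[(j-6)\ell,(j+6)\ell]$. For $\alpha\in\{\frac12,\frac34\}$, the form $[w]_\alpha^2$ is a constant multiple of $\iint(w(x)-w(y))^2|x-y|^{-1-2\alpha}dx\,dy$. Hence $\|w_j\|_1^2\le C\ell^{1+2\alpha}[w_j]^2_\alpha$, and for $i\ne j$ the inner product of $w_i$ and $w_j$ has modulus at most $C|i-j|^{-2}[w_i]_\alpha[w_j]_\alpha$. Consequently $\cE(\sum w_j)\le C\sum\cE(w_j)$.

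We now use Theorem 1 of Chen, Dafnis and Paouris \cite{CDP}: if $(Z_1,\dots,Z_n)$ is a centered Gaussian vector whose covariance is at most $p$ times the block diagonal matrix of the covariances of the vectors $Z_j$, then $\EE\prod f_j(Z_j)\le\prod\|f_j(Z_j)\|_p$ for all measurable $f_j\ge0$. Apply this conditionally on $(\xi,\chi)$. The resulting factors are independent, and Jensen's inequality gives \eqref{decouple}.
\qed

The next theorem is the main step. It says that flatness improves with the scale, even at $c=8$.

\begin{theorem}\label{stepthm}
There is an absolute constant $B_0$ such that, for all $c\ge8$, $\la>0$ and integers $\ell\ge1$, $B\ge B_0$,
\[
z(\ell)\le\exp(-B^{1/6})\quad\Longrightarrow\quad z(2^B\ell)\le\exp(-B^{1/5}).
\]
\end{theorem}
\pf Throughout, $B$ is large. Put $L=2^B\ell$, $M=2^{B+1}-3$ and $K_0=B^{1/24}$. Take a pair on $[-2L,2L]$ and apply Lemma \ref{round}. With $q_j=\eta_j-\eta_j'$ and $b_j=b(\cdot/\ell-j)=u_{I_{j+1}}-u_{I_j}$, we get
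\begin{equation}\label{balance}
G'(b_j)-G(b_j)=q_j+(\ep_{j+1}-\ep_j)-(\ep'_{j+1}-\ep'_j),\qquad |j|<M .
\end{equation}

\step{i}{Clusters}
At each site $|j|<M$ place $|q_j|$ unit charges with the sign of $q_j$, and place markers at $\pm M$. List charges and markers from left to right, and cut the list at every gap of length at least $2^k$. The pieces are the {\em $k$-clusters}. A cluster is {\em free} if it contains no marker; this requires $k\le B$. A free $k$-cluster is {\em small} if it has at most $B^3$ charges and diameter at most $2^kB^{-6}$.

For $k=1,\dots,B$ in turn, delete from the current list all small $k$-clusters of total charge zero. Call the remaining charges {\em survivors}. For $k'\le k$, a deletion at step $k$ removes whole $k'$-clusters and leaves the others unchanged. Hence every small cluster of survivors has nonzero total charge. A cluster deleted at step $k$ is at distance at least $2^k$ from all survivors and from the other clusters deleted at that step.

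\step{ii}{Test functions}
Let $h=\log2-1/B$. For $K_0/2\le k\le B$ and $y\in2^kB^{-2}\ZZ\cap[-2M,2M]$, define on the closed upper half-plane
\[
V_{k,y}(x)=\min\big\{h,\ \log_+(2^{k-2}/|x-y|)\big\}.
\]
Its gradient is supported in the half-annulus $2^{k-3}e^{1/B}\le|x-y|\le2^{k-2}$, where it is at most $2^{3-k}$, and $\int|\nabla V_{k,y}|^2=\pi h$.

For $V$ in the span of these functions, let $v$ be its restriction to $\RR$, and let $\bar v$ be the linear interpolation of $v$ at the integers. The variable $G[V]=\sum_jv(j)G(b_j)$ has variance $\cE(\bar v(\cdot/\ell))\le\cE(\bar v)$. We have $\|\bar v'\|_2\le\|v'\|_2$ and $[v-\bar v]_{1/2}\le\|v'\|_2$. Also $[v]_{1/2}^2\le\int|\nabla V|^2$, since the left side is the Dirichlet integral of the harmonic extension of $v$. Using $|\omega|^{3/2}\le\delta|\omega|+\omega^2/\delta$ with $\delta$ a small multiple of $1/B$, and $c\ge8$, we obtain
\[
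\Var G[V]\le Q(V):=\frac{1+1/B}{8\pi}\int|\nabla V|^2+CB\|v'\|_2^2 .
\]
Add to $G[\cdot]$ and to $G'[\cdot]$ one and the same independent centered Gaussian field, with variance $Q(V)-\Var G[V]$. Call the sums $\Gamma$ and $\Gamma'$. Each has variance form $Q$. In each of them, test functions whose half-annuli have disjoint interiors give independent variables, and
\begin{equation}\label{var}
Q(V_{k,y})=\tfrac18\log2+O(1/B).
\end{equation}

By Lemma \ref{round}(ii) and a union bound, the following hold outside an event of probability $e^{-B}$, for $\ep$ and for $\ep'$. For every $V_{k,y}$,
\begin{equation}\label{good}
\Big|\sum_jV_{k,y}(j)(\ep_{j+1}-\ep_j)\Big|\le B^{-2},
\end{equation}
and the averages of $\ep_j$ over $(-2^B,0]$ and $(0,2^B]$ are within $B^{-2}$ of $\bar\ep$. Indeed, the coefficients of the $\ep_j$ in \eqref{good} sum to zero, their squares sum to at most $C2^{-K_0/2}$, and there are at most $CB^32^B$ test functions. We assume these bounds below.

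\step{iii}{Patterns}
Suppose that no survivor lies in $[-2^B,2^B]$. On this interval $\nu_j$ is a constant integer plus the partial sums of the charges of the deleted clusters. At most $2M2^{-k}$ clusters are deleted at step $k$, and the partial sums of each have $\ell^1$ norm at most $2^kB^{-3}$. Averaging $\phi_{I_j}=\nu_j+\ep_j-\ep'_j$ shows that $\phi_{(-L,0]}$ and $\phi_{(0,L]}$ are within $6B^{-2}$ of that integer. The pair is then flat at $(0,L)$.

It remains to bound the probability that a survivor lies in $[-2^B,2^B]$. If there are at most $B^3$ survivors, let the {\em pattern} consist of all of them and the markers. Otherwise keep the first $B^3$ survivors, and move the right marker to the position of the next one; we then call the pattern {\em truncated}. In both cases a free cluster of the pattern is a free cluster of the survivors. Let $m$ be the number of charges of the pattern and $n_k$ its number of free $k$-clusters. Let $K$ maximize $k^2n_k$ over $1\le k\le B$, and put $n=n_K$.

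In a pattern that is not truncated, the $\lfloor B/2\rfloor$-cluster of a survivor in $[-2^B,2^B]$ is too short to reach a marker. So
\begin{equation}\label{alt}
nK^2\ge B^2/5\quad\text{or}\quad m=B^3 .
\end{equation}
Call the pattern {\em dense} if $nK^2\le K_0^2m$, and {\em spread} otherwise.

\step{iv}{Dense patterns}
Here $m\ge B$ by \eqref{alt}. Let $r_1,\dots,r_m\ge0$ be the gaps preceding the charges. At most $n_k+1$ of them reach $2^k$, and $n_k\le m\min\{1,K_0^2/k^2\}$. Hence $\sum_i\log_2(r_i\vee1)\le5K_0m$. Since $\sum_{r\ge0}(r\vee1)^{-2}<3$, there are at most $3^m2^{10K_0m}$ such lists of positions.

Fix one. As $|q_j|\le|\eta_j|+|\eta_j'|$, it can occur only if some sublist of length at least $m/2$ has multiplicities bounded by $|\eta|$ or by $|\eta'|$. By the hypothesis on $z(\ell)$, the minimum in Lemma \ref{round}(iii) is at most $\exp(-B^{1/12}m_j/C)$. So the list has probability at most $2^{m+1}\exp(-B^{1/12}m/C)$. Summing over lists and over $m\ge B$, dense patterns have probability at most $e^{-B}$.

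\step{v}{Spread patterns}
Here $K>K_0$ because $n\le m$, and $nK^2\ge B^2/5$ by \eqref{alt}. If the pattern is truncated, then also $n\ge B$.

A {\em node} is a couple $(k,S)$, where $k\ge K_0/2$ and $S$ is a small $k$-cluster of the pattern. Let $y_k(S)$ be $\min S$ rounded down to the grid $2^kB^{-2}\ZZ$. We attach to the node the function $V=\pm V_{k,y_k(S)}$, with the sign of the total charge of $S$.

Distinct nodes $(k,S)$ and $(k',S')$, $k\le k'$, have half-annuli with disjoint interiors. If $S\not\subset S'$, this holds because the two clusters are at least $2^{k'}$ apart. If $S\subset S'$, then $k<k'$, the centers differ by at most $2^{k'+1}B^{-2}$, and $2^{k-2}+2^{k'+1}B^{-2}\le2^{k'-3}e^{1/B}$.

The function $V$ of a node equals $\pm h$ on $S$. It vanishes on the other survivors, on clusters deleted at steps $i\ge k$, and at all $|j|\ge M$. For $i<k$, its support meets at most $2^{k-i}$ clusters deleted at step $i$. Each of these is neutral, so it contributes at most $B^3\cdot2^iB^{-6}\cdot2^{3-k}$ in modulus to $\sum V(j)q_j$. Thus $\sum V(j)q_j\ge h-8B^{-2}$. Put
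\[
Z(V)=-\Gamma(V)-h/2,\qquad Z'(V)=\Gamma'(V)-h/2 .
\]
By \eqref{balance} and \eqref{good}, every node satisfies
\begin{equation}\label{two}
Z(V)+Z'(V)\ge-10B^{-2}.
\end{equation}
For a set of nodes, $Z$ and $Z'$ denote the sums over its elements.

A free $k$-cluster of the pattern has diameter at most $B^32^k$. Hence
\begin{equation}\label{age}
\text{it is small at each scale $k'\ge k+9\log_2B$ at which it is still a cluster.}
\end{equation}
Let $K'=\lceil0.9K\rceil$, and call a free $K$-cluster {\em persistent} if it is also a $K'$-cluster. Any other free $K$-cluster contains at least two free $K'$-clusters, and $n_{K'}\le n/0.81$ by the choice of $K$. So at least $2n-n_{K'}\ge n/2$ clusters are persistent. By \eqref{age}, they are small at all scales in $(0.95K,K]$.

Put $P=\lfloor K^{1/4}\rfloor$ and $D=\lfloor K^{3/4}/20\rfloor$. For a persistent $S$ and $1\le i\le P$, the {\em block} $\cA_{S,i}$ consists of the nodes $(k,S)$ with $K-iD<k\le K-(i-1)D$. Given depths $t_S\in\{0,\dots,P\}$, let $\cA(t)$ consist of all nodes with $k>K$ and all blocks $\cA_{S,i}$ with $i\le t_S$.

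\step{vi}{Counting}
Fix $n$ and $K$. We encode the test functions of $\cA(t)$ as follows. Consider the distinct free clusters at scales $k\ge K$. They are nested or disjoint, and $n$ of them are minimal. Each of the others is a union of at least two smaller ones, so there are at most $2n$ in all. For such a cluster $S$, let $k(S)$ be the last scale at which it is a cluster. The scales at which it contributes to $\cA(t)$ form an interval $(k(S)-\tau(S),k(S)]$ with $\tau(S)\ge0$, and $|\cA(t)|=\sum\tau(S)$.

The {\em code} records the right marker and then, in order of decreasing $k(S)$, the numbers $k(S)$ and $\tau(S)$, the sign of the charge of $S$, and the point $y^*(S)=y_{k(S)-\tau(S)}(S)$. The grids are nested, so the code determines all test functions of $\cA(t)$ and its blocks.

At scale $k(S)+1$, the cluster $S$ is absorbed by a cluster containing a marker or by a cluster $S'$ listed earlier. In the second case \eqref{age} gives $k(S')-\tau(S')\le k(S)+1+9\log_2B$. In both cases $\min S$ is within $B^82^{k(S)}$ of a marker or of an earlier point $y^*(S')$. There are at most $2n+2\le B^4$ such points. Given the earlier entries, $y^*(S)$ therefore has at most $B^{15}2^{\tau(S)}$ values. The right marker is $M$ unless the pattern is truncated, in which case it has at most $2^{B+2}\le2^{n+2}$ values. Summing over all codes that can arise from spread patterns with the given $n$ and $K$, we get
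\begin{equation}\label{count}
\sum_{\rm codes}2^{-|\cA|}\le B^{Cn}.
\end{equation}

\step{vii}{The tube}
By \eqref{var}, $\EE e^{4Z(V)}=\exp(-2h+8Q(V))=\frac12e^{O(1/B)}$, and likewise for $Z'$. For a fixed code, independence and $|\cA|\le2nB$ give
\begin{equation}\label{mgf}
\EE e^{4Z(\cA)}=\EE e^{4Z'(\cA)}\le2^{-|\cA|}e^{Cn}.
\end{equation}
Since $K>K_0$, we have $P/\log B\to\infty$ as $B\to\infty$. By \eqref{count}, \eqref{mgf} and Markov's inequality, outside an event of probability $e^{-nP}$ every code satisfies $Z(\cA)\le nP$ and $Z'(\cA)\le nP$.

Suppose that this holds and that the actual pattern is spread with these $n$ and $K$. By \eqref{two},
\[
-2nP\le Z(\cA(t))\le nP\qquad\text{for every }t .
\]
Fix $i$. Choose $t_S=i$ if $Z(\cA_{S,i})>0$ and $t_S=i-1$ otherwise. Then make the opposite choice and subtract. This gives $\sum_S|Z(\cA_{S,i})|\le3nP$. Hence the code with all depths equal to $P$ satisfies
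\begin{equation}\label{tube}
\Xi:=4Z(\cA)-\frac1P\sum_{S,i}|Z(\cA_{S,i})|\ge-11nP .
\end{equation}

Now fix any code with all depths equal to $P$; it has at least $nP/2$ blocks. Under the law tilted by $e^{4Z(\cA)}$, the block sums are independent Gaussian variables with densities at most $C/\sqrt D$. Since $\int e^{-|x|/P}dx=2P$ and $P/\sqrt D\le CK^{-1/8}$,
\[
\EE e^{\Xi}\le2^{-|\cA|}e^{Cn}\big(CK^{-1/8}\big)^{nP/2}\le2^{-|\cA|}e^{-13nP}.
\]
By \eqref{count}, the probability that some such code satisfies \eqref{tube} is at most $e^{-nP}$.

There are at most $B^4$ choices of $(n,K)$, and $nP\ge\frac12(nK^2)^{1/8}\ge B^{1/4}/C$ for each. Collecting the exceptional events of (ii), (iv) and (vii),
\[
z(L)\le2e^{-B}+2B^4\exp(-B^{1/4}/C)\le\exp(-B^{1/5}).
\]
\qed

To start the induction we need flatness on a bounded range of scales. This is immediate for small $\la$. For general $\la$ we read the fractional part of the count from an average of complex exponentials. The calculation is the usual second moment estimate for imaginary multiplicative chaos; compare Aru and Junnila \cite{AJ}.

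\begin{theorem}\label{sum}
There are absolute constants $\kappa_0>0$ and $c_0\ge8$ such that
\[
\sum_{s\ge0}z(2^s)^{1/4}<\infty
\]
if $c\ge8$ and $\la\le\kappa_0$, or if $c\ge c_0$. The bound is uniform for $\la$ in bounded sets.
\end{theorem}
\pf Fix $s_0\ge2B_0$ such that $\lfloor s/2\rfloor^{1/5}\ge s^{1/6}$ for $s>s_0$. Suppose that, for some $s_1\ge0$,
\begin{equation}\label{start}
z(2^{s_1+s})\le\exp(-s^{1/6})
\end{equation}
for $0\le s\le s_0$. Then \eqref{start} holds for all $s$, by induction: apply Theorem \ref{stepthm} with $B=\lfloor s/2\rfloor$ and $\ell=2^{s_1+s-B}$. So it suffices to find $s_1$.

A pair is flat at $(0,L)$ if neither copy has a point in $[-L,L+1]$. Hence $z(L)\le2\la(2L+1)$, and $s_1=0$ works when $\la$ is at most an absolute constant $\kappa_0$.

For the second case we prove that
\begin{equation}\label{chaos}
z(L)\le C/c+Ce^{8\la}L^{-1/2}.
\end{equation}
One then chooses $c_0$ with $C/c_0\le\frac12\exp(-s_0^{1/6})$, and $s_1$ large in terms of an upper bound for $\la$.

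Let $I=(0,L]$. For an integer $x\in I$, the data determine $H_x-H_I+\psi_x$, where $\psi_x=G(u_x-u_I)$. The Fourier transform of $(u_x-u_y)'$ has modulus $4|\sin(\omega(x-y)/2)\sin(\omega/2)/\omega|$. It follows that
\[
\Var(\psi_x-\psi_y)=\cE(u_x-u_y)=\frac2{\pi^2c}\log(1+|x-y|)+O(1/c).
\]
Since the $\psi_x$ sum to zero, polarization gives
\[
4\pi^2\Cov(\psi_x,\psi_y)=\frac4c\log\frac L{1+|x-y|}+O(1/c).
\]
The number $\mu_0=\EE e^{2\pi\ii H_x}=\exp\big(\la\int(e^{2\pi\ii\rho*u_0}-1)\big)$ has modulus at least $e^{-4\la}$. Define the statistic
\[
\Psi=\frac1{\mu_0L}\sum_{x\in I}\exp\big(2\pi\ii(H_x-H_I+\psi_x)+2\pi^2\Var\psi_x\big).
\]
Then $\Psi e^{2\pi\ii H_I}$ has mean $1$. As $e^{2\pi\ii H_x}$ and $e^{2\pi\ii H_y}$ are independent for $|x-y|\ge2$, and $4/c\le1/2$,
\[
\EE|\Psi|^2\le e^{C/c}\int_0^1\!\!\int_0^1|s-t|^{-4/c}ds\,dt+Ce^{8\la}L^{-1/2}\le1+C/c+Ce^{8\la}L^{-1/2}.
\]
The two copies of a pair on $[-2L,2L]$ have the same $\Psi$. If $\Psi e^{2\pi\ii H_I}$ and $\Psi e^{2\pi\ii H'_I}$ are both within $1/10$ of $1$, then $\phi_I$ is within $1/20$ of an integer. If also $|\phi_I-\phi_{(-L,0]}|\le1/20$, the pair is flat. Chebyshev's inequality and \eqref{apriori} now give \eqref{chaos}.
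\qed

\section{Stochastic filtering}

We return to the observation \eqref{obs}, and begin with the case of strong noise.

\begin{theorem}\label{lower}
Let $c<8$. There is a constant $C$, depending on the parameters, such that for all large $T$ and every integer valued $\mathcal F^Y_T$-measurable variable $\hat N$,
\[
\PP(N_T=\hat N)\le C(\log T)^{-1/2}.
\]
\end{theorem}
\pf Let $\gamma=g/(2\si)$, extended by zero to negative times. It is smooth and bounded, and $\gamma(u)^2\le c/(4u)$. Choose $\delta>0$ such that $\alpha=(\frac12+\delta)c/4<1$. For $0\le s\le T-2$, write $r=T-s$ and $J_s(t)=\int_0^t\gamma(u-s)\,du$, and put
\[
\Lambda_s(u,v)=\exp\Big(\int_{s+u}^{s+v}\gamma(t-s)\,dW_t-\frac12\int_u^v\gamma^2\Big),\qquad0\le u\le v\le r .
\]
Let $A_s$ be the set of paths $w$ such that
\[
\Big|\int_{s+u}^{s+r/2}\gamma(t-s)\,dw_t\Big|\le\frac1\delta+\delta\int_u^{r/2}\gamma^2\qquad\text{for all }0\le u\le r/2 .
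\]
This set is symmetric. Under Wiener measure, the integral on the left is a time-changed Brownian motion as $u$ decreases, so $p_s=\PP(W\in A_s)\ge1-2e^{-2}>\frac12$. Define $M_s(W)=\Lambda_s(0,r)1_{A_s}(W-J_s)$ and
\[
F=\int_0^{T-2}M_s(W)\frac{ds}{T-s},\qquad \tilde F=\frac1\la\int_0^{T-2}M_s(-W)\frac{dN_s}{T-s}.
\]

By the Cameron--Martin formula, $\EE f(W)M_s(\pm W)=\EE f(W\pm J_s)1_{A_s}(W)$ for bounded $f$. The releases $N$ with noise $W+J_s$ produce the same observation as the releases $N$, with one more at $s$, and noise $W-J_s$. Mecke's formula for the Poisson process therefore gives, for bounded $\Phi$,
\begin{equation}\label{insert}
\EE\,\Phi(N_T+1,Y)F=\EE\,\Phi(N_T,Y)\tilde F .
\end{equation}
Also $\EE F=\EE\tilde F\ge\frac12\log(T/2)$. Take $\Phi(n,Y)=1\{n>\hat N\}$ in \eqref{insert}, and subtract the common mean from $F$ and $\tilde F$. We obtain
\[
\PP(N_T=\hat N)\,\EE F\le(\Var F)^{1/2}+(\Var\tilde F)^{1/2}.
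\]
It suffices to show that both variances are $O(\log T)$.

Let $s'=s+u$ with $u\ge0$, and $r'=T-s'$. Suppose first that $u\le r/2$. On $\{W-J_s\in A_s\}$ we have $\Lambda_s(u,r/2)\le C(r/(1+u))^\alpha$. The factor $\Lambda_s(0,u)$ has mean $1$ and involves only increments before $s'$. Hence
\[
\EE M_sM_{s'}\le C\Big(\frac r{1+u}\Big)^\alpha\exp\Big(\int_{s+r/2}^T\gamma(t-s)\gamma(t-s')\,dt\Big)\le Ce^c\Big(\frac r{1+u}\Big)^\alpha .
\]
If $u>r/2$, the indicator in $M_s$ involves only increments before $s'$, so
\[
\Cov(M_s,M_{s'})=p_s\,\EE(\Lambda_s(u,r)-1)M_{s'}\le\EE|\Lambda_s(u,r)-1|\Lambda_{s'}(0,r')\le C\sqrt{r'/r}.
\]
For the last step, note that under the law tilted by $\Lambda_{s'}(0,r')$, the variable $\log\Lambda_s(u,r)$ is Gaussian with mean $O(\sqrt{r'/r})$ and variance $O(r'/r)$. Consequently
\[
\Var F\le C\int_2^T\Big(\int_0^{r/2}\Big(\frac ru\Big)^\alpha\frac{du}r+\int_0^{r/2}\sqrt{\frac{r'}r}\,\frac{dr'}{r'}\Big)\frac{dr}r\le C\log T .
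\]
Finally, conditioning on $W$ and using the case $u=0$,
\[
\Var\tilde F=\Var F+\frac1\la\int_0^{T-2}\frac{\EE M_s^2}{(T-s)^2}\,ds\le\Var F+C\int_2^\infty r^{\alpha-2}dr .
\]
\qed

The main result now follows.

\begin{theorem}\label{main}
Consider the model \eqref{signal}--\eqref{obs} with $a,\la,d,\si>0$. Let $c,\kappa$ be given by \eqref{ck}, and let $\kappa_0,c_0$ be the absolute constants of Theorem \ref{sum}.
\begin{itemize}
\item[(i)] If $c<8$, then
\[
0<\liminf_{T\to\infty}\frac{R(T)}{\log T}\le\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\frac1{\pi^2c}.
\]
\item[(ii)] If $c\ge8$ and $\kappa\le\kappa_0$, or if $c\ge c_0$, then $\sup_TR(T)<\infty$, uniformly for $\kappa$ in bounded sets.
\end{itemize}
In particular, when $\la d^2/a\le\kappa_0$, the error of the optimal filter is bounded in time if and only if $32\pi a\si^2\le1$.
\end{theorem}
\pf (i) The upper bound is Theorem \ref{linear}. Apply Theorem \ref{lower} to the integer translates of $\lfloor\EE\{N_T|\mathcal F^Y_T\}\rfloor$. It shows that the filter is within $x$ of $N_T$ with probability at most $C(2x+2)(\log T)^{-1/2}$. Taking for $x$ a small multiple of $\sqrt{\log T}$ gives the lower bound.

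(ii) Since $R(T)\le\la T$, we may assume that $n=\lfloor T\rfloor-2\ge8$. Let $(N,W)$ and $(N',W')$ be conditionally independent copies given $\mathcal F_T^Y$, so that $2R(T)=\EE(N_T-N_T')^2$. Apply Lemma \ref{stat} to the functions $b(\cdot-i)$, $1\le i\le n$. The covariance of the noise in these $n$ statistics is dominated by $\cE$. We add one independent Gaussian vector, the same for both copies, to make it equal to $\cE$. Extend the two noise vectors to $\ZZ$, and the two measures of ages to $\RR$, with the laws required in \eqref{ideal}. The result is a pair on $[1,n]$.

Let $s^*$ be the largest integer with $8\cdot2^{s^*}\le n$. Put $I(s)=(2\cdot2^s,3\cdot2^s]$, and let $\nu(s)$ be an integer nearest to $\phi_{I(s)}$. Take $s<s^*$ and $L=2^s$. If the pair is flat at $(3L,L)$, $(4L,L)$ and $(5L,L)$, then $\nu(s+1)=\nu(s)$. In any case $\nu(s+1)-\nu(s)$ is bounded in $L^4$ by \eqref{apriori}. Hence
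\[
\|\nu(s+1)-\nu(s)\|_2\le Cz(2^s)^{1/4}.
\]
The same holds for the intervals $I'(s)=(n-3\cdot2^s,n-2\cdot2^s]$ at the other end. By \eqref{apriori}, $\|\phi_{I'(s^*)}-\phi_{I(s^*)}\|_2\le C$. Finally, $|\phi_{I(0)}|$ and $|\phi_{I'(0)}-(N_T-N_T')|$ are each bounded by the number of points of $\xi+\xi'$ in an interval of length $6$. Altogether
\[
\|N_T-N'_T\|_2\le C(1+\la)+C\sum_{s\ge0}z(2^s)^{1/4}
\]
with $C$ absolute, and Theorem \ref{sum} completes the proof.
\qed

As in \cite{LXZ}, one may run the filter with estimated parameters. Suppose that only $a$ and $\si$ are known, and normalize $a=1$. Following Le Cam's device, let $\bar\theta_T$ be $\hat\theta_{\lfloor T\rfloor}$ rounded up to the grid $T^{-1/2}\ZZ^2$. Write $\hat N_T(\theta)=\EE_\theta\{N_T|\mathcal F_T^Y\}$. The laws of $Y$ on $[0,T]$ are equivalent for all $\theta$, so $\hat N_T(\bar\theta_T)$ is well defined.

\begin{corollary}\label{plug}
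If $c\ge8$ and $\kappa<\kappa_0$, or if $c\ge c_0$, then
\[
\lim_{x\to\infty}\limsup_{T\to\infty}\PP_\theta\big(|\hat N_T(\bar\theta_T)-N_T|>x\big)=0 .
\]
\end{corollary}
\pf By Theorem \ref{moments}, it suffices to work on the event $|\bar\theta_T-\theta|\le K/\sqrt T$ for a fixed $K$. There $\bar\theta_T$ takes at most $(2K+1)^2$ values $\theta'=(\la',d')$. The relative entropy of $\PP_\theta$ with respect to $\PP_{\theta'}$, as laws of $(N,Y)$ on $[0,T]$, is
\[
T\Big(\la\log\frac\la{\la'}-\la+\la'\Big)+\frac1{2\si^2}\int_0^T\EE_\theta\Big(\int_0^t(g_d-g_{d'})(t-s)\,dN_s\Big)^2dt .
\]
For large $T$ it is at most $CK^2$, because $|\partial_dg_d(t)|\le C(1+t)^{-3/2}$ locally uniformly in $d>0$. By Theorem \ref{main}(ii), the event $E=\{|\hat N_T(\theta')-N_T|>x\}$ has $\PP_{\theta'}(E)\le C/x^2$. For large $x$, the entropy inequality gives $\PP_\theta(E)\le(CK^2+\log2)/\log(x^2/C)$. Sum over $\theta'$ and let $x\to\infty$.
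\qed

\section{Concluding remarks}

In the model \eqref{signal}--\eqref{obs}, the fact that releases come in whole units lets a sufficiently accurate station follow the total amount of chemical for all time with bounded error, which no linear filter can do. Since an observer can always add noise, $R(T)$ is nondecreasing in $\si$. So for each $\kappa$ there is a critical value $c_*(\kappa)$, above which the error is bounded and below which it is not. Theorem \ref{main} gives $8\le c_*(\kappa)\le c_0$ for all $\kappa$, and $c_*(\kappa)=8$ for $\kappa\le\kappa_0$.

We have not determined whether $c_*(\kappa)=8$ for every $\kappa$, and the proof gives no useful numerical values of $\kappa_0$ and $c_0$. The argument also relies on continuous observation and on the $t^{-1/2}$ tail of the heat kernel. Flow, dilution or a bounded river would alter that tail after a finite time. These cases, and the discrete sampling of \cite{LXZ}, are not covered.

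\end{document}
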